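# Budgeted Learning in MDPs with Unawareness

Claude

*Autonomous unpublished manuscript*

## Abstract

In an MDP with unawareness (MDPU), a decision maker must discover an action before she can play it. Halpern, Rong, and Saxena determined when unlimited exploration leads to near-optimal play. They asked what she should do when it does not, and proposed extending budgeted learning to MDPUs. We determine how much extra budget she needs in order to match the best exploration strategy. Suppose that there are $m$ undiscovered actions, at most one per state, and let $\Phi(m)$ be the expected time spent looking for one of them if the search is abandoned after $m$ attempts. If the budget is multiplied by $\Phi(m)$ and a logarithmic factor, a two-stage algorithm with an NP oracle matches even a clairvoyant strategy. If it is multiplied by only $\Phi(m)/m^{\epsilon}\ge 1$, obtaining any constant fraction of the optimal reward is PSPACE-hard under randomized reductions. In particular, when discovery is slow, blind round-robin exploration is essentially the best that an efficient agent can guarantee.

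## 1 INTRODUCTION

A Markov decision process (MDP) comes with a list of the available actions. A mathematician looking for a proof, or a robot looking for a gait, has no such list. Halpern, Rong, and Saxena [13] (HRS) model these situations by giving the decision maker (DM) an *explore* action. If one action remains to be found at a state, the $t$th attempt finds it with probability $D(1,t)$, given that the earlier attempts failed. HRS show that, under mild assumptions, near-optimal play can be learned exactly when $\sum_t D(1,t)=\infty$, and that polynomial time suffices when the partial sums grow at least logarithmically.

Often the DM cannot expect to find everything, and must decide where to look. HRS close their paper with this problem and suggest treating it as one of *budgeted learning*: the DM may explore $B$ times, and then plays as well as she can with what she has found. For bandits, budgeted learning has efficient constant-factor approximations [10, 11]. Is anything similar true for MDPUs?

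We measure a strategy by its *overhead*, the factor by which its budget must be enlarged for it to match the best strategy with budget $B$. With $m$ undiscovered actions, round robin has overhead $m$. We show that the critical overhead is

$$\Phi(m)=\sum_{T=0}^{m-1}\ \prod_{t=1}^{T}\bigl(1-D(1,t)\bigr).$$

Slightly above $\Phi(m)$, very little adaptivity is needed. The DM can survey all states to a fixed depth, solve one combinatorial optimization problem, and pursue the actions that it selects. Slightly below $\Phi(m)$, it is PSPACE-hard to tell whether the attainable reward is close to 1 or close to 0. For $D(1,t)\approx c/t$ with $0<c<1$, the critical overhead is $m^{1-c}$. In the cases where HRS show that near-optimal play is impossible or takes exponential time, it is $m^{1-o(1)}$, so round robin cannot be substantially improved.

The difference between NP and PSPACE matters here. NP-hardness would leave open the possibility that a designer computes a good exploration strategy offline and installs it in the robot. Our result implies that, unless the polynomial hierarchy collapses, *no good strategy of polynomial size exists*, however long the designer computes. The proof turns the discovery process into the verifier of an interactive proof. Exploration produces the verifier's challenges, and a DM below the critical budget cannot control them.

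Budgeted learning was studied for bandits in [10, 11, 14], and Rong's thesis [17] adds unawareness to that problem. The HRS results are extended to continuous control in [18]. When discovery is certain, our problem contains minimum monotone satisfying assignment, which is hard to approximate [5, 7] but lies in NP. Among stochastic problems, the Canadian traveler problem is PSPACE-complete [9], and interactive proofs have been used to show that the values of several games against nature are hard to approximate [3, 6]. Those results do not give the algorithm a larger budget than its competitor. The larger budget is the main difficulty for us, since it lets the DM undo and repeat her moves many times.

Section 2 reviews MDPUs and the interactive proof that we need. Section 3 defines the budgeted problem. The lower bound is proved in Section 4 and the matching upper bound in Section 5. Section 6 discusses what remains open.

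## 2 PRELIMINARIES

**MDPUs:** An MDPU consists of a finite MDP, a set of actions of which the DM is initially aware at each state, and a discovery probability function $D$. We take rewards to lie in $[0,1]$ and fix a start state $s_0$. Policies may depend on the history. The state-action pairs of which the DM is initially unaware are the *hidden actions*, and a state that has one is a *site*.

The explore action $a_0$ earns nothing and does not change the state. Suppose that $j$ hidden actions remain at a site, and that $a_0$ has failed there $t-1$ times since the last discovery (or since the start). Then the next attempt reveals one of them with probability $D(j,t)$. As in [13], $D(j,t)$ is nondecreasing in $j$. Different sites are independent. The order in which the actions at a site are revealed may be fixed or random. We assume that $D(j,t)$ is rational and computable in time polynomial in $j$ and $t$.

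We can draw all waiting times in advance. At a site with one hidden action, the waiting time $\tau$, which may be infinite, satisfies

$$\Pr(\tau>T)=q(T):=\prod_{t=1}^{T}(1-D(1,t)).$$

Thus $\Phi(m)=\sum_{T<m}q(T)=E[\min(\tau,m)]$.

**Interactive proofs:** We use the theorem IP = PSPACE [19] in the form given by Shen's protocol [20].

**Fact 2.1:** *For every quantified Boolean formula $\psi$ of length $n$ and every finite field $F$, there is a protocol with $n^{O(1)}$ rounds. In each round the prover sends $n^{O(1)}$ elements of $F$, and the verifier answers with one element, the challenge. A transcript is accepted if all outputs of a certain arithmetic circuit are zero. The circuit has size $n^{O(1)}$ and can be constructed efficiently. Moreover:*

*(a) If $\psi$ is true, the prover has a strategy that is accepted whatever the challenges are.*

*(b) If $\psi$ is false, each partial transcript ending in a prover's message determines a set of $n^{O(1)}$ lucky challenges, and every accepted transcript contains a lucky challenge.*

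*The bounds $n^{O(1)}$ do not depend on $F$.*

Each message is a univariate polynomial. If it differs from the correct polynomial, the lucky challenges are the points where the two agree. Otherwise there are none. Property (b) is a form of *round-by-round soundness* [4].

**Branching programs:** A branching program is an acyclic graph with a start node. Each internal node reads one position of an input string and has an outgoing edge for each letter. Sinks are labeled with outputs.

## 3 BUDGETED LEARNING IN MDPUS

For a set $W$ of hidden actions, let $\mathrm{val}(W)$ be the optimal long-run average reward from $s_0$ using the initial actions and those in $W$. This function is monotone in $W$, and can be computed by linear programming [16].

**Definition 3.1:** A *strategy with budget $B$* plays $a_0$ at most $B$ times, choosing each site in the light of all earlier outcomes. Its value is $E[\mathrm{val}(W)]$, where $W$ is the set of actions that it discovers. We write $\mathrm{Val}(M,B)$ for the largest such value in the MDPU $M$.

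As usual in budgeted learning, only experiments are charged, and the DM may choose where to perform them. Budgets are written in unary. Throughout, $m$ is the number of hidden actions.

We give the DM a complete description of $M$. She knows what each hidden action would accomplish, but cannot play it until she finds it, just as a mathematician may know what would follow from a lemma that she cannot yet prove. This is the situation in Example 4.1 of [13]. Giving her less information can only make her task harder.

The *round-robin* strategy needs to know only where the sites are. It explores $B$ times at each of them, at a cost of at most $mB$. For every draw of the waiting times, it finds everything that any strategy with budget $B$ finds. Its value is therefore at least $\mathrm{Val}(M,B)$.

## 4 LOWER BOUNDS

We start with an example that shows where $\Phi$ comes from.

**Example 4.1:** Let $D(1,t)=1/(2t+1)$, so that $q(T)=\Theta(T^{-1/2})$. Take $b$ groups of about $\log^2 b$ sites, and label the sites in each group by letters. Exploring every site once will, with high probability, reveal an action in every group. So the DM can spell *some* word of length $b$ at a cost of about $b\log^2b$. But with budget $T$, she spells a word named in advance with probability at most $(1-q(T))^b$. This is small unless $T=\Omega(b^2)$. ∎

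In general, a word slightly longer than $1/q(T)$ is cheap to produce and cannot be dictated with budget $T$. The ratio of the two budgets is about $Tq(T)$, whose maximum over $T\le m$ is essentially $\Phi(m)$. We use such words as challenges.

**Theorem 4.2:** *Fix $0<\epsilon<1$. Suppose that $D(1,t)>0$ for some $t$, and that $\Phi(m)\ge m^\epsilon$ for all large $m$. There is a randomized polynomial-time algorithm that maps a quantified Boolean formula $\psi$ of length $n$ to an MDPU $M$ with discovery function $D$ and a budget $B$. The MDPU has $m=n^{\Theta(1)}$ hidden actions, at most one per state, and $B\le m$. As $n\to\infty$:*

*(a) if $\psi$ is true, then $\mathrm{Val}(M,B)=1-o(1)$;*

*(b) if $\psi$ is false, then with probability $1-o(1)$ over the algorithm's coins,*

$$\mathrm{Val}\bigl(M,\ B\,\Phi(m)/m^{\epsilon}\bigr)=o(1).$$

The proof has two parts. We first arrange that a DM can spell an accepted transcript with her discoveries only if $\psi$ is true. This follows the idea of Fiat and Shamir [8], with the waiting times in place of a random oracle. We then build an MDP that checks whether she has spelled one, although its states are much too small to hold a transcript.

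**Parameters:** All inequalities below are asserted for large $n$. Let $m=n^c$, where $c$ is an integer constant, and put

$$\lambda=\lceil m^{\epsilon/4}\rceil,\qquad r=\lceil 4/\epsilon\rceil .$$

Choose $c$ so that $\lambda$ bounds the size of each lucky set in Fact 2.1, and also the number of field elements in a transcript plus the number of gates in the circuit. Let $\sigma$ be the least power of 2 that is at least $(\log_2m)^2$, and let $\Sigma=\{1,\dots,\sigma\}$.

Let $T\in\{1,\dots,m\}$ maximize $Tq(T)$. Since $m^\epsilon\le\Phi(m)\le 1+Tq(T)(1+\ln m)$, we have $Tq(T)\ge\Phi(m)/\sigma$. Put

$$C=\lfloor T/\sigma\rfloor,\qquad L=\lfloor T/\sigma^7\rfloor,\qquad b=\lceil\sigma/q(T)\rceil .$$

There are $C$ *cells*, indexed by $\mathbb Z_C$. Cell $z$ consists of the sites $(z,e)$ for $e\in\Sigma$. Add unused sites to bring the total to $m$. Each site has one hidden action, and we say that the site is *discovered* when that action is.

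**Transcripts as strings:** Apply Fact 2.1 with the field $F$ of size $\sigma^b$, viewed as a vector space over $\mathbb F_2$. Write a challenge as $b$ letters, each giving $\log_2\sigma$ coordinates. This is a bijection between $F$ and $\Sigma^b$. Write each bit of a prover's message as one letter, whose parity is that bit. After the last round, the prover writes the values of all gates of the verifier's circuit in the same way. Pad with arbitrary letters to the next power of 2, which we call $N$. Then

$$N\le 2\lambda b\log_2\sigma\le\lambda\sigma^2/q(T).$$

A string in $\Sigma^N$ is *accepted* if its gate values are correct and its outputs are zero. These conditions are polynomially many equations of degree at most 2 over $\mathbb F_2$. We can therefore construct a polynomial-size branching program that decides acceptance.

Set $B=\lambda N\sigma^4$. Then

$$\frac LB\ \ge\ \frac{Tq(T)}{2\lambda^2\sigma^{13}}\ \ge\ \frac{\Phi(m)}{2\lambda^2\sigma^{14}}\ \ge\ \frac{\Phi(m)}{m^\epsilon}\ \ge\ 1. \tag{1}$$

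In particular, $N\le B\le L\le m$, and it suffices to prove (b) for budget $L$.

**Tags:** Identify a string $x$ with the polynomial $x(Y)=\sum_jx_jY^{j-1}$. For $1\le i\le\log_2N$, choose a prime $p_i$ between $2r\lambda2^i$ and $4r\lambda2^i$, and a generator $\gamma_i$ of $\mathbb F_{p_i}^{\times}$. A *tag* of level $i$ is an element of $\mathbb F_{p_i}^r$. Tags of different levels are regarded as distinct. The tags of a string $x\in\Sigma^{2^i}$ are

$$\mathrm{tag}_y(x)=\bigl(x(y),x(\gamma_iy),\dots,x(\gamma_i^{r-1}y)\bigr),\qquad y\in\mathbb F_{p_i}.$$

Let $K=\max_ip_i^r$, so that $m\le K\le m^{O(1)}$. Choose a prime $p^*$ between $5K^2N$ and $10K^2N$.

**The random choices:** The reduction makes two random choices, both of which are known to the DM. First, it assigns $\sigma$ independent uniform cells to each tag. Second, it draws a uniform table $\rho:\mathbb F_{p^*}^2\to\mathbb Z_C$. A *node* is a string of length less than $N$, and the cell of a node $x$ is

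$$h(x)=\sum_{u\in\mathbb F_{p^*}}\rho(u,x(u)).$$

This way of hashing is adapted from Siegel [21]. Property (ii) below is of the kind that Maurer and Tessaro [15] call input restriction.

**Lemma 4.3:** *With probability $1-o(1)$, both of the following hold.*

*(i) Every nonempty prefix-closed set $\mathcal H$ of at most $5L$ nodes satisfies $|h(\mathcal H)|>\frac34|\mathcal H|$.*

*(ii) For every set of at most $L$ cells, fewer than $L$ tags have all their cells in that set.*

**Proof:** Letters are nonzero modulo $p^*$, so distinct nodes are distinct polynomials, and agree at fewer than $N$ points. Take any set of at most $5L$ nodes. Since $p^*>5LN$, each node $x$ in the set differs from all the others at some point $u$. The entry $\rho(u,x(u))$ occurs in $h(x)$ and in none of the other sums. So the values of $h$ on the set are independent and uniform.

There are at most $(4\sigma)^j$ prefix-closed sets of size $j$, as we see by specifying an ordered tree and the letters on its edges. If such a set has at most $3j/4$ distinct cells, then at least $j/4$ of its nodes repeat the cell of an earlier node. This has probability at most $2^j(j/C)^{j/4}$. Since $5L/C\le\sigma^{-5}$, (i) fails with probability at most $\sum_{j\ge1}(8\sigma^{-1/4})^j=o(1)$.

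Let $V=m^{O(1)}$ be the number of tags. By a union bound over sets of $L$ cells and sets of $L$ tags, (ii) fails with probability at most $(CV(L/C)^\sigma)^L=o(1)$. ∎

From now on, fix choices that satisfy (i) and (ii). Say that $w\in\Sigma^N$ is *spelled* if, for every $j\le N$, the site

$$\bigl(h(w_1\cdots w_{j-1}),\ w_j\bigr)$$

has been discovered. Exponentially many nodes share each cell. A DM might therefore explore first, and only afterward search for a transcript that fits her discoveries. The next lemma shows that this does not help. Its proof uses a closure operation of the kind applied to expanders in proof complexity [1].

**Lemma 4.4:** *If $\psi$ is false, every strategy with budget $L$ spells an accepted string with probability at most $4L\lambda e^{-\sigma/2}=o(1)$.*

**Proof:** We may assume that the strategy is deterministic. As it runs, we maintain a prefix-closed set $\mathcal H$ of nodes and a set $\mathcal E$ of cells, both initially empty. For a node $x\notin\mathcal H$, its *branch* is the set of its prefixes, including $x$, that lie outside $\mathcal H$. A branch $\beta$ is *cheap* if

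$$|h(\beta)\setminus\mathcal E|\le|\beta|/2.$$

By (i), no branch is cheap initially.

At each step, once the DM has chosen a site but before she sees the outcome, add its cell to $\mathcal E$. Then, as long as there is a cheap branch, add the first such branch $\beta$ (in a fixed order) to $\mathcal H$, and add $h(\beta)$ to $\mathcal E$. Thus no branch is cheap between steps.

We always have $h(\mathcal H)\subseteq\mathcal E$ and $|\mathcal E|\le L+|\mathcal H|/2$. If $|\mathcal H|$ ever reached $4L$, then at the first such moment it would be at most $4L+N\le5L$. By (i), we would have $\frac34|\mathcal H|<L+|\mathcal H|/2$, a contradiction. So fewer than $4L$ nodes are ever added.

Every proper prefix of a spelled string is eventually added. For the shortest one that is not would form a one-node branch whose cell has been explored, and that branch would be cheap.

Now suppose that $x$ is added at step $j$, that $x$ ends just before a challenge, and that $y\in\Sigma^b$ is lucky for $x$. Consider the branch of $xy_1\cdots y_{b-1}$ just before step $j$. It has at least $b$ nodes and is not cheap. So it has more than $b/2$ distinct cells in which the DM has not yet explored. For a string beginning with $xy$ to be spelled, a specified site in each of these cells must have waiting time at most $L\le T$.

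The nodes added at step $j$, and these sites, are determined by the outcomes before step $j$. Given those outcomes, the waiting times of the sites are independent and have their original distribution. So they are all at most $T$ with conditional probability at most $(1-q(T))^{b/2}\le e^{-\sigma/2}$.

Every run produces fewer than $4L\lambda$ pairs $(x,y)$. By Fact 2.1(b), every accepted string that is spelled begins with $xy$ for one of them. Summing the conditional probabilities gives the bound. ∎

We turn to the second part of the proof. Fix a set $W$ of at most $L$ discovered sites. A tag is *paid* if each of its cells contains a site in $W$. For $i\ge1$, a string $x\in\Sigma^{2^i}$ is *listed* if $\mathrm{tag}_y(x)$ is paid for at least half of the $y\in\mathbb F_{p_i}$. All single letters are listed. The next lemma is the folded Reed–Solomon argument of Guruswami and Rudra [12].

**Lemma 4.5:** *For each $i\ge1$, at most $K$ strings of length $2^i$ are listed.*

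**Proof:** Write $p=p_i$ and $\gamma=\gamma_i$. By (ii), fewer than $L\le\lambda^r$ tags are paid. Hence some nonzero $Q\in\mathbb F_p[Y_1,\dots,Y_r]$, of degree less than $\lambda$ in each variable, vanishes on all paid tags of level $i$. If $x$ is listed, then

$$Q\bigl(x(Y),x(\gamma Y),\dots,x(\gamma^{r-1}Y)\bigr)$$

has at least $p/2$ roots and degree less than $r\lambda2^i\le p/2$. So it is zero.

Because $\gamma$ is a generator, $Y^{p-1}-\gamma$ is irreducible [12]. In the field $\mathbb F_p[Y]/(Y^{p-1}-\gamma)$, we have $x(\gamma^jY)=x(Y)^{p^j}$. Thus each listed string is a root of $Q(X,X^p,\dots,X^{p^{r-1}})$. Since $\lambda\le p$, this polynomial is nonzero and has degree less than $p^r$. Distinct strings are distinct elements of the field, since $\sigma<p$ and $2^i<p$. ∎

Call $u\in\mathbb F_{p^*}$ a *good key* if the *fingerprint* $x\mapsto x(u)$ is injective on the listed strings of each length. By Lemma 4.5, at most $\sum_iK^22^i\le2K^2N$ keys are not good. So at least half are good. A good key lets a state refer to a listed string by its fingerprint.

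**The test:** A *query* is a map $\phi(x)=\sum_jx_jv_j$ on strings of length $2^i$, with coefficients $v_j$ in a finite abelian group. If $i\ge1$, it splits over the two halves of $x$ as $\phi(x'x'')=\phi'(x')+\phi''(x'')$. We use the maps $\mathrm{tag}_y$, the maps $w\mapsto w_j\in\mathbb F_{p^*}$ on $\Sigma^N$, and all queries obtained from these by repeated splitting. There are polynomially many, and each takes values in a group of polynomial size.

Given a key $u$, a *claim* is a tuple $\langle i,a,\phi,v\rangle$. It is *true* if some listed string $x$ of length $2^i$ has $x(u)=a$ and $\phi(x)=v$.

The test is played between the DM and chance, and she either passes or fails. If it sends her to a site, she can pass only by playing the hidden action there.

A claim with $i=0$ is checked directly: she passes if it is true and fails otherwise. This does not depend on $W$. A claim with $i\ge1$ is checked as follows.

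1. The DM names $a',a'',v',v''$ such that $a=a'+u^{2^{i-1}}a''$ and $v=v'+v''$.
2. Chance draws $y\in\mathbb F_{p_i}$ uniformly. Let $\chi=\mathrm{tag}_y$. The DM names $z',z''\in\mathbb F_{p_i}^r$.
3. Chance chooses uniformly among five continuations. Four of them check the claims
$$\langle i-1,a',\phi',v'\rangle,\quad\langle i-1,a'',\phi'',v''\rangle,\quad\langle i-1,a',\chi',z'\rangle,\quad\langle i-1,a'',\chi'',z''\rangle.$$
The fifth *audits* the tag $z'+z''$. Chance picks one of its $\sigma$ cells uniformly, and the DM moves to a site of her choice in that cell.

The full test uses $N+1$ branching programs. One decides whether $w$ is accepted. For each $j\le N$, another outputs the site $(h(w_1\cdots w_{j-1}),w_j)$. It loops over the points of $\mathbb F_{p^*}$, remembering only the point, a position, a partial fingerprint, and a partial sum in $\mathbb Z_C$. So it too has polynomial size. Let $Z\ge2$ bound the sizes of these programs. We may assume that each reads at least one letter.

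Chance first draws a uniform key $u$, and the DM names $a\in\mathbb F_{p^*}$. Chance then picks one of the programs uniformly. Whenever the program reads a position $j$, the DM supplies a letter $e$. With probability $1/Z$, the program is then interrupted and the claim $\langle\log_2N,\ a,\ w\mapsto w_j,\ e\rangle$ is checked. Otherwise the program continues. At a sink, she passes, fails, or moves to a site, according to the output.

**Lemma 4.6:** *If $|W|\le L$ and no accepted string is spelled, then the DM fails the test with probability at least $\eta=1/(16\sigma ZN^5)$, however she plays.*

**Proof:** We may assume that she plays deterministically. Fix a good key. We first show, by induction on $i$, that checking a false claim of level $i$ leads to failure with probability at least $10^{-i}/\sigma$. This is clear for $i=0$.

Let $i\ge1$. If one of the first two claims in step 3 is false, it is chosen with probability $1/5$, and we are done. Otherwise, they are witnessed by listed strings $x'$ and $x''$. The string $x=x'x''$ satisfies $x(u)=a$ and $\phi(x)=v$, so it is not listed. Hence, with probability at least $1/2$, the tag $\chi(x)$ is unpaid.

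Suppose that it is unpaid. If $z'=\chi'(x')$ and $z''=\chi''(x'')$, then the audit is of $\chi(x)$, and leads to failure with probability at least $1/\sigma$. If not, the third or fourth claim is false, because $x'$ and $x''$ are the only listed strings of their length with their respective fingerprints. In either case, one of the five continuations leads to failure with probability at least $10^{-(i-1)}/\sigma$. This completes the induction. Every false claim thus leads to failure with probability at least $1/(\sigma N^4)$.

Now consider the fingerprint $a$ named at the start. If no listed string of length $N$ has it, then the first letter that the DM supplies gives a false claim, which is checked with probability $1/Z$.

Otherwise, exactly one listed string $w$ of length $N$ has it. Either $w$ is not accepted or it is not spelled. So some program, on input $w$, rejects or outputs an undiscovered site. That program is chosen with probability $1/(N+1)$. If the DM supplies the letters of $w$ throughout, she reaches its sink with probability at least $(1-1/Z)^Z\ge1/4$, and fails. If not, her first wrong letter gives a false claim, which is reached and checked with probability at least $1/(4Z)$.

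The key is good with probability at least $1/2$. So she fails with probability at least

$$\frac12\cdot\frac1{N+1}\cdot\frac1{4Z}\cdot\frac1{\sigma N^4}\ \ge\ \eta.\qquad∎$$

**Proof of Theorem 4.2:** A position of the test consists of a bounded number of items, each from a set of polynomial size. Make the positions into states, the DM's choices into initial actions, and the moves of chance into random transitions. No position can repeat, so some $H=m^{O(1)}$ bounds the length of the test.

Passing leads to $s_0$. Failing leads to a *penalty path* of $\lceil m^2H/\eta\rceil$ steps, which ends at $s_0$. At each site, the hidden action passes and the only initial action fails. At $s_0$, the DM can move to any site, or take a *reward path* of $mH$ steps, which ends at the start of the test. Each step of the reward path earns 1, and all other steps earn 0. This defines $M$, which can be constructed in polynomial time.

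Suppose that $\psi$ is false and that (i) and (ii) hold. By Lemma 4.4, a strategy with budget $L$ spells no accepted string, except with probability $o(1)$. When it spells none, Lemma 4.6 shows that every excursion from $s_0$ that takes the reward path has expected length at least $m^2H$. Such an excursion earns $mH$, and the others earn nothing. So $\mathrm{val}(W)\le1/m$. Together with (1) and Lemma 4.3, this proves (b).

Suppose that $\psi$ is true. Fix a constant $t_0$ with $q(t_0)<1$. To *sweep* a cell is to explore $t_0$ times at each of its sites. Except with probability $2Cq(t_0)^{\sigma/2}=m^{-\omega(1)}$, every cell has both an odd and an even letter whose waiting time is at most $t_0$. Assume that this is so.

The DM builds a string one letter at a time. When she has written $x$, she sweeps $h(x)$ and appends a letter discovered there. When writing a prover's bit, she chooses its parity according to the strategy of Fact 2.1(a) or the correct gate value. Elsewhere, any discovered letter will do. The resulting string $w$ is spelled and accepted.

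Next, for each $i\ge1$, she divides $w$ into consecutive blocks of length $2^i$, and sweeps every cell of every tag of every block. In all, she makes at most

$$N+\sigma\sum_i(N/2^i)p_i\ \le\ N+4r\sigma\lambda N\log_2N\ \le\ \lambda N\sigma^2$$

sweeps. Each costs $\sigma t_0\le\sigma^2$, so she stays within budget $B$.

She now answers every question in the test truthfully for the relevant block of $w$, and picks a discovered site in every audit. She always passes, so $\mathrm{val}(W)\ge m/(m+1)$. This proves (a). ∎

The MDPU in this proof has no traps. Every site can be reached with the initial actions, and every policy returns to $s_0$ within polynomially many moves. So the hardness does not come from long mixing times or from the choice of start state.

When there is at most one hidden action per state, $\mathrm{Val}(M,B)$ can be approximated in polynomial space by a depth-first search of the tree of outcomes. Distinguishing (a) from (b) is therefore PSPACE-complete under randomized reductions. We also get the consequence promised in the introduction.

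**Corollary 4.7:** *Let $D$ and $\epsilon$ be as in Theorem 4.2. Suppose that for every $M$ and $B$ there is a strategy with budget $\max(1,\Phi(m)/m^\epsilon)B$ and value at least $\mathrm{Val}(M,B)-1/2$ that is computed by a circuit of size polynomial in $|M|$ and $B$. The circuit may depend arbitrarily on $M$ and $B$, and may contain SAT gates. Then the polynomial hierarchy equals PSPACE, and so collapses.*

**Proof:** Given $\psi$, run the reduction, guess a circuit, and estimate its value by simulation, stopping it at the permitted budget. If $\psi$ is true, some circuit has value at least $1/3$. If $\psi$ is false, then with high probability every circuit has value $o(1)$. This decides $\psi$ with a constant number of existential and bounded-error probabilistic quantifiers over $\mathrm P^{\mathrm{NP}}$, and hence within the polynomial hierarchy. ∎

The construction also applies to stochastic Boolean function evaluation, where logarithmic inapproximability is known for monotone DNF formulas [2].

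**Corollary 4.8:** *Given a monotone circuit with $v$ uniformly random inputs, consider the least expected number of inputs that must be read adaptively to determine its value. For every $\epsilon>0$, approximating this number within a factor $v^{1-\epsilon}$ is PSPACE-hard under randomized reductions.*

**Proof:** Take $D(1,1)=1/2$ and $D(1,t)=0$ for $t>1$. Then $\Phi(m)\ge m/2$, and exploring a site amounts to reading a uniform bit. Run the construction with $\epsilon/2$. Let $f(W)=1$ if the DM can pass the test with certainty. This function has a polynomial-size monotone circuit, with OR gates for her moves and AND gates for those of chance. Take the OR of $f$ with the majority of $2L+1$ new inputs, so that $v=\Theta(m)$.

If $\psi$ is true, the strategy above, followed if necessary by reading everything, has expected cost at most $B+1$. If $\psi$ is false, then $L$ reads can determine the value only by finding a set $W$ with $f(W)=1$. By Lemmas 4.4 and 4.6, this has probability $o(1)$, so the expected cost is at least $L/2$. The claim follows from (1). ∎

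## 5 SPENDING THE BUDGET NEAR-OPTIMALLY

We now show that the factor in Theorem 4.2 is essentially the best possible, for every $D$. A strategy with budget $B$ can explore more than $T$ times at no more than $B/(T+1)$ sites. So once the DM has surveyed every site to depth $T$, a competitor can be ahead of her at only a few of them. She does not need to identify those sites. It is enough to pick the best set of that size and find everything there.

Let $k$ be the largest number of hidden actions at a site. For $B\ge1$ and $0<\delta<1/2$, put $X=kB\,\Phi(m)/\delta$. Let $T$ be the least $t\in\{0,\dots,B-1\}$ such that $(t+1)q(t)\ge X/m$, and let $T=B$ if there is none.

SURVEY$(M,B,\delta)$:

1. At each site, explore until all its actions have been found or there have been $T$ consecutive failures. Let $W_1$ be the set of actions found.
2. Choose at most $J=\lfloor B/(T+1)\rfloor$ sites so that adding all their hidden actions to $W_1$ maximizes $\mathrm{val}$. Explore at these sites until all their actions have been found.

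The algorithm stops early if its budget runs out. Since $\mathrm{val}$ is computable in polynomial time, the choice in stage 2 can be made in polynomial time with an NP oracle.

**Theorem 5.1:** *For every MDPU $M$, run* SURVEY$(M,B,\delta)$ *with budget*

$$B'=B\cdot\frac{k\,\Phi(m)\,(2+\ln B)}{\delta^2}.$$

*With probability at least $1-2\delta$, it finds a set of actions whose value is at least that obtained by every strategy with budget $B$, even one that is told all the discovery outcomes in advance. In particular, its value is at least $\mathrm{Val}(M,B)-2\delta$.*

**Proof:** Draw all outcomes in advance. At each site, stage 1 either finds everything or explores at least $T$ times. So a competitor can find an action outside $W_1$ only at a site where it explores more than $T$ times, and there are at most $J$ such sites. By monotonicity and the choice made in stage 2, SURVEY does at least as well whenever it finishes. It remains to bound the cost of finishing.

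Since $D(j,t)\ge D(1,t)$, each of the $m$ waiting times exceeds $t$ with probability at most $q(t)$. By the choice of $T$, the expected cost of stage 1 is at most

$$m\sum_{t<T}q(t)\ \le\ X\sum_{t<T}\frac1{t+1}\ \le\ X(1+\ln B).$$

By Markov's inequality, it costs at most $X(1+\ln B)/\delta$ with probability at least $1-\delta$.

If $T=B$, then $J=0$ and stage 2 is empty. Otherwise,

$$(T+1)q(T)\ge\max(1,X/m),$$

since $T=0$ when $X\le m$. Condition on the outcomes of stage 1. At most $kJ$ waiting times remain at the chosen sites. Each is either new or the remainder of a wait that has already lasted $T$ steps. In either case, its length $\xi$ satisfies $\Pr(\xi>t)\le q(t)/q(T)$. Hence

$$E\Bigl[\sum_\xi\min(\xi,m)\Bigr]\ \le\ \frac{kB\,\Phi(m)}{(T+1)q(T)}\ \le\ \delta\min(X,m).$$

With probability at least $1-\delta$, the sum is less than $\min(X,m)$. In that case every $\xi$ is less than $m$, so the sum is the actual cost of stage 2. Thus, with probability at least $1-2\delta$, the total cost is at most $X(1+\ln B)/\delta+X\le B'$. ∎

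Theorems 4.2 and 5.1 together determine the optimal exponent. Consider MDPUs with at most one hidden action per state and $B\le m$. Let $\alpha(D)$ be the infimum of those $\alpha\ge0$ for which some polynomial-time algorithm with an NP oracle, given budget $O(m^\alpha B)$, always has value at least $\mathrm{Val}(M,B)-1/2$.

**Corollary 5.2:** *Suppose that the polynomial hierarchy does not collapse, and that $D(1,t)>0$ for some $t$. If $\Phi(m)=m^{\alpha+o(1)}$, then $\alpha(D)=\alpha$. In particular:*

*(a) If $D(1,t)=c/(t+c)$ with $c>0$, then $\alpha(D)=\max(0,1-c)$.*

*(b) If $\sup_tD(1,t)<1$ and $\sum_{t\le T}D(1,t)=o(\log T)$, then $\alpha(D)=1$. This exponent is attained by round robin, which needs no oracle and works with any number of hidden actions per state.*

**Proof:** Theorem 5.1 gives $\alpha(D)\le\alpha$. If $\alpha>0$, the proof of Corollary 4.7 applies for every sufficiently small $\epsilon$, and gives the reverse inequality. In (a), $q(T)=\Theta(T^{-c})$. In (b), $-\ln q(T)=O(\sum_{t\le T}D(1,t))=o(\log T)$, so $\Phi(m)=m^{1-o(1)}$. ∎

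## 6 CONCLUSION

The growth of $\sum_tD(1,t)$ tells us whether a DM can learn to play near-optimally. We have shown that $\Phi$ plays the corresponding role when her exploration is limited. With an overhead of about $\Phi(m)$, budgeted learning reduces to a survey followed by one problem in NP. With a polynomially smaller overhead, it is PSPACE-hard. Unless the polynomial hierarchy collapses, the constant-factor guarantees known for bandits thus have no analogue for general MDPUs.

Our bounds are tight in the number of hidden actions. The hard instances have polynomially more states than hidden actions, and we have not determined the optimal exponent in terms of the number of states. We also do not know whether the factor $k$ in Theorem 5.1 is needed, or whether the reduction can be made deterministic. Finally, our test relies on random transitions. It would be interesting to know whether a DM can do substantially better when her actions are deterministic and only their discovery is uncertain.
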